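\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf On the realization of nonanticipative rate distortion function of vector Gaussian sources over a scalar noisy channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector Gaussian process is sent with zero delay over a scalar additive Gaussian noise channel with noiseless feedback, using the channel once per source vector. The capacity required for a given mean-square distortion is compared with the nonanticipative rate distortion function (RDF) $R$. Capacity is measured by the time average of $\frac12\log(1+P_t)$, where $P_t$ is the expected signal-to-noise ratio at time $t$. It is shown that $R+\frac12\log(1+R)+K$ nats suffice for every Gaussian process, dimension and finite horizon, where $K$ is an absolute constant. For each $R$, some source requires $R+\frac12\log(1+R)-K$ nats. Nonlinear encoding is essential: for every $R>1/2$ there is a source for which linear encoders fail at any power. For time-invariant Gauss-Markov sources in $\R^p$ with nonsingular driving noise, stable or not, a constant power limit suffices and the excess over $R$ is at most $\frac12\log(1+\min\{p,R\})+K$. At small distortion the excess of each such source equals $\frac12\log p$, up to an absolute constant.
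\end{abstract}

\section{Introduction}

The nonanticipative RDF of Gorbunov and Pinsker \cite{GP} is a lower bound on the capacity of any channel through which a source can be estimated in real time with a prescribed accuracy. Charalambous and Stavrou \cite{CS} proposed to use it for the design of filters. The sensor is regarded as an encoder followed by a channel, and is chosen so that capacity equals the nonanticipative RDF, which is source-channel matching in the sense of \cite{GRV}. Their example sends a vector Gaussian source through a \emph{scalar} additive Gaussian noise (AGN) channel with feedback, and asserts that a linear encoder achieves this equality.

The equality is true for a scalar Gauss-Markov source \cite{TSM}. For a vector source, however, a linear encoder measures one direction at each time, while the optimal reproduction may need many. The question raised by the example is therefore how much capacity a scalar channel really needs when arbitrary encoders are allowed.

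Let $C_{0,n}(D)$ be the least time-averaged capacity with which mean-square distortion $D$ can be attained over the horizon $0,\ldots,n$, with noiseless feedback and with power measured in expectation. Let $R=R^{na}_{0,n}(D)$ be the nonanticipative RDF per unit time. With $K$ an absolute constant, we prove the following.

\noindent{\bf(1)} For every Gaussian source (Theorem~\ref{thm:main}),
\begin{equation}\label{eq:main}
R\le C_{0,n}(D)\le R+\tfrac12\log(1+R)+K .
\end{equation}
No Markov, stationarity or stability assumption is needed. In particular, the partially observed model of \cite{CS} is covered.

\noindent{\bf(2)} For every $R>0$ some Gaussian source has $C_{0,n}(D)\ge R+\frac12\log(1+R)-K$ (Theorem~\ref{thm:converse}). Thus exact matching fails in general even for nonlinear codes, and (\ref{eq:main}) determines the worst loss up to a constant.

\noindent{\bf(3)} Linear encoders suffice, at a suitable finite power, when the information rate is below half a nat at every step. For every $R>1/2$ there is a source for which they fail at all powers (Theorem~\ref{thm:linear}).

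\noindent{\bf(4)} For a time-invariant Gauss-Markov source in $\R^p$ with nonsingular driving noise, and $R$ its infinite-horizon nonanticipative RDF, a constant power limit suffices and $\log(1+R)$ improves to $\log(1+\min\{p,R\})$. At small distortion the loss of every such source is $\frac12\log p+O(1)$ (Theorem~\ref{thm:GM}).

\noindent{\it Earlier work.} The nonanticipative RDF of a vector Gauss-Markov source is given by a semidefinite program \cite{TKPM,STT}. The closest work on our channel is that of Han, Sabag, Kostina and Hassibi \cite{Han1,Han2}. They show that linear codes keep the error finite when capacity exceeds the sum of the logarithms of the moduli of the unstable eigenvalues, and they note the lack of achievability bounds for the tradeoff between distortion and capacity. Nonlinear analog maps were applied to the control of scalar plants in \cite{Khina1}.

More is known for error-free links carrying words of variable length. Dithered quantization has a loss linear in the number of active dimensions \cite{SOC}, and a loss logarithmic in the dimension is attainable at high rate \cite{KH}. Atay, Chandrasekaran and Kostina \cite{ACK} obtain the loss $\log(1+R)+O(1)$ from the functional representation lemma of \cite{LE}. Such codes do not transfer directly to a single use of a noisy channel. Power is exponential in the word length, a well separated constellation wastes capacity, and a wrong index corrupts all later steps of the filter.

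\noindent{\it Method.} We place the reproduction points along randomly drawn ellipses, so that channel noise moves the reproduction only slightly. A count of level crossings shows that this restriction costs only a constant in rate. The decoder is made exactly unbiased, so that the effect of the noise does not depend on the dimension. For the converse, a Hermite expansion turns any code for one use of the AGN channel into a quantizer of comparable entropy.

Several ingredients are borrowed. Signalling along curves goes back to Kotel'nikov and Shannon \cite{Shannon}. The count of crossings is Rice's method. A term $\frac12\log(\text{dimension})$, and its derivation by a change of measure, are familiar from block source coding \cite{ZYW}. The log-concavity of the filtering distribution under quantization was used for scalar plants in \cite{Khina2}; we combine it with the thin-shell theorem of Klartag and Lehec \cite{KL}. Our use of feedback to correct old indices follows \cite{SK,GN} and the anytime scheme of \cite{SM}.

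Section~\ref{sec:form} gives the definitions. Section~\ref{sec:exist} constructs the reproduction points, and Section~\ref{sec:one} treats one channel use. Section~\ref{sec:real} proves (\ref{eq:main}), Section~\ref{sec:conv} contains the converse results, and Section~\ref{sec:ex} treats Gauss-Markov sources.

\section{Problem Formulation}\label{sec:form}

Logarithms are natural and $|\cdot|$ is the Euclidean norm. The letters $K$ and $c$ denote positive absolute constants that may change from line to line; numbered constants are fixed. The source $Y^n=(Y_0,\ldots,Y_n)$ is a zero-mean, jointly Gaussian sequence in $\R^p$.

\begin{definition}({\bf Nonanticipative RDF})
For $D>0$, $R^{na}_{0,n}(D)$ is the infimum of $\frac1{n+1}I(Y^n;\tilde Y^n)$ over the kernels $\otimes_{t=0}^nP(d\tilde y_t|\tilde y^{t-1},y^t)$ satisfying
\begin{equation}\label{eq:fid}
\frac1{n+1}\sum_{t=0}^n\E|Y_t-\tilde Y_t|^2\le D .
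\end{equation}
\end{definition}

\begin{definition}({\bf Scalar Realization})
The channel is $B_t=A_t+Z_t$, where the $Z_t$ are IID $N(0,1)$ and independent of the source. A code consists of measurable maps $(Y^t,B^{t-1})\mapsto A_t\in\R$ and $B^t\mapsto\tilde Y_t$. Define
\[
C_{0,n}(D)=\inf\frac1{n+1}\sum_{t=0}^n\frac12\log(1+\E A_t^2),
\]
where the infimum is over the codes satisfying (\ref{eq:fid}).
\end{definition}

This is the measure of capacity used in \cite{CS}. We require the code to attain the distortion, and do not require it to reproduce a particular kernel. Every code induces a nonanticipative kernel, and $I(Y^n;B^n)\le\sum_t\frac12\log(1+\E A_t^2)$. Hence
\begin{equation}\label{eq:dp}
C_{0,n}(D)\ge R^{na}_{0,n}(D).
\end{equation}

\begin{definition}({\bf Gaussian Sensor})
A Gaussian sensor of dimension $r\ge1$ is a zero-mean sequence $V_0,\ldots,V_n$ in $\R^r$, jointly Gaussian with $Y^n$, such that $V^t$ and $Y^n$ are conditionally independent given $Y^t$ for every $t$. Finite numbers $R_0,\ldots,R_n$ are called rates of the sensor if $I(Y^t;V_t|V^{t-1})\le R_t$ for every $t$.
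\end{definition}

\begin{lemma}\label{lem:gauss}
If a nonanticipative kernel satisfies (\ref{eq:fid}) and $I(Y^n;\tilde Y^n)<\infty$, then there is a Gaussian sensor of dimension $p$, with rates of sum at most $I(Y^n;\tilde Y^n)$, whose filter $\E[Y_t|V^t]$ satisfies (\ref{eq:fid}).
\end{lemma}
\begin{IEEEproof}
This is the usual Gaussian replacement. Let $(Y^n,V^n)$ be zero-mean Gaussian with the second moments of $(Y^n,\tilde Y^n)$. The vector $Y^n-\E[Y^n|Y^t]$ is independent of $(Y^t,\tilde Y^t)$. It is therefore uncorrelated with, and hence independent of, $(Y^t,V^t)$. So $V^n$ is a Gaussian sensor, and $\sum_tI(Y^t;V_t|V^{t-1})=I(Y^n;V^n)$.

Write $\E[Y^n|V^n]=LV^n$. Taking differential entropies on the support of $Y^n$,
\[
h(Y^n|\tilde Y^n)\le h(Y^n-L\tilde Y^n)\le h(Y^n-LV^n)=h(Y^n|V^n).
\]
Thus $I(Y^n;V^n)\le I(Y^n;\tilde Y^n)$. Finally, the error of the filter is at most $\E|Y_t-V_t|^2=\E|Y_t-\tilde Y_t|^2$.
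\end{IEEEproof}

A random vector is log-concave if it has a log-concave density on an affine subspace. This property is preserved by affine maps and by conditioning on convex sets of positive probability. A vector is isotropic if it has zero mean and identity covariance. We use two known results.

\begin{theorem}\label{thm:known}\cite{KL,CW}
Let $U$ be a log-concave vector in $\R^m$.\\
{\bf(1)} If $U$ is isotropic, then $\E(|U|^2-m)^2\le Km$ \cite[Theorem 1.1]{KL}.\\
{\bf(2)} Every polynomial $f$ of degree at most two satisfies $\|f(U)\|_{L^{12}}\le K\|f(U)\|_{L^2}$ \cite{CW}.
\end{theorem}

For weights $\alpha_i\in[0,1]$ we have $\sum_i\alpha_i(U_i^2-1)=\int_0^1\sum_{i:\alpha_i>s}(U_i^2-1)\,ds$. Apply Theorem~\ref{thm:known} to the marginals of an isotropic log-concave $U$, and then use the inequalities of Minkowski and Jensen. This gives
\begin{equation}\label{eq:shell}
\Big\|\sum_i\alpha_i(U_i^2-1)\Big\|_{L^4}\le K\int_0^1\#\{i:\alpha_i>s\}^{1/2}ds\le K\Big(\sum_i\alpha_i\Big)^{1/2}.
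\end{equation}

\section{Existence of Reproduction Sequence}\label{sec:exist}

In this section $U$ is isotropic and log-concave in $\R^m$, and $X_i=\sqrt{\lambda_i}\,U_i$ with $\lambda_1\ge\dots\ge\lambda_m>1$. For $x\in\R^m$ we write $u_i=x_i/\sqrt{\lambda_i}$. Put
\[
R=\frac12\sum_i\log\lambda_i,\qquad \sigma_i^2=1-\frac1{\lambda_i},\qquad v=\sum_i\sigma_i^2,\qquad \ell^2=\sum_i(\lambda_i-1).
\]
A Gaussian vector with this covariance has distortion $m$ at rate $R$. Note that
\begin{equation}\label{eq:elem}
v\le\min\{m,2R\},\qquad v\le\ell^2\le\min\{\lambda_1v,e^{2R}\}.
\end{equation}
A \emph{random ellipse} $\mathcal E$ is the curve $\eta(\varphi)=\eta_1\cos\varphi+\eta_2\sin\varphi$, where $\eta_1,\eta_2$ are independent with law $N(0,\mathrm{diag}(\lambda_i-1))$. Its expected length is of order $\ell$. The factor $\ell$ in the next lemma means that it covers about as well as $\ell$ independent points.

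\begin{lemma}\label{lem:ellipse}
There is an absolute constant $K_0\ge4$ with the following property. Suppose $L\ge1$, $b=K_0L\le\sqrt v$, and $x$ satisfies
\begin{equation}\label{eq:typ}
\Big|\sum_i\sigma_i^2u_i^2-v\Big|\le2\sqrt v,\qquad
\sum_i\Big(\frac{\sigma_i^2u_i^2}{\lambda_i}+\sigma_i^4\Big)\ge\frac v3,\qquad
\sum_i\sigma_i^2(1+|u_i|)^4\le4Lv .
\end{equation}
Then, for $0\le z\le\sqrt v$,
\[
\Pp\{\dist^2(x,\mathcal E)\le|u|^2+z+b\}\ge c\,\ell\,v^{-1/2}e^{z/2-R}.
\]
\end{lemma}
\begin{IEEEproof}
The function $f(\varphi)=|x-\eta(\varphi)|^2-|u|^2$ is a trigonometric polynomial of degree two. It takes almost every value at most four times, so
\[
\int_0^{2\pi}|f'(\varphi)|\,1\{z\le f(\varphi)\le z+b\}\,d\varphi\le4b\,1\{\min f\le z+b\}.
\]
For each $\varphi$, the pair $(\eta(\varphi),\eta'(\varphi))$ has the law of $(\eta_1,\eta_2)$. Define
\[
\epsilon=x-\eta_1,\qquad T=|\epsilon|^2-|u|^2,\qquad Q=\sum_i(\lambda_i-1)\epsilon_i^2 .
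\]
Given $\eta_1$, we have $f(0)=T$ and $f'(0)\sim N(0,4Q)$. Taking expectations gives
\begin{equation}\label{eq:rice}
\Pp\{\min f\le z+b\}\ge\frac cb\,\E\big[\sqrt Q;\ z\le T\le z+b\big].
\end{equation}

Let $\Pp^*$ be the law under which $\epsilon_i=u_i/\sqrt{\lambda_i}+\sigma_i\xi_i$, with $\xi_i$ independent $N(0,1)$. Dividing the two Gaussian densities of $\epsilon$ gives $d\Pp/d\Pp^*=e^{T/2-R}$. By (\ref{eq:rice}), it suffices to prove
\begin{equation}\label{eq:goal}
\E^*\big[\sqrt Q;\ z\le T\le z+b\big]\ge c\,\ell b/\sqrt v .
\end{equation}
Under $\Pp^*$,
\[
T=v-\sum_i\sigma_i^2u_i^2+\sum_iT_i,\qquad T_i=\frac{2\sigma_iu_i}{\sqrt{\lambda_i}}\xi_i+\sigma_i^2(\xi_i^2-1).
\]
The $T_i$ are independent and centered, with variances $4\sigma_i^2u_i^2/\lambda_i+2\sigma_i^4$. By (\ref{eq:typ}) and $v\ge16$, their total variance lies in $[2v/3,8v]$, and
\[
\sum_i\E^*|T_i|^3\le KLv\le Kv^{3/2}/K_0 .
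\]
If $K_0$ is large, each variance is therefore at most $v/9$. We can then split the indices into two sets $I_1,I_2$, each carrying variance at least $v/5$.

Next, $\E^*Q=\ell^2+\sum_i\sigma_i^2u_i^2-v\ge\ell^2/2$. Label the sets so that $Q_1=\sum_{I_1}(\lambda_i-1)\epsilon_i^2$ has mean at least $\ell^2/4$. A Gaussian variable of any mean satisfies $\E^*\epsilon_i^4\le3(\E^*\epsilon_i^2)^2$, so $\E^*Q_1^2\le3(\E^*Q_1)^2$. By the Paley-Zygmund and Chebyshev inequalities, the event
\[
\Big\{Q_1\ge\ell^2/8,\quad\Big|\sum_{I_1}T_i\Big|\le16\sqrt v\Big\}
\]
has probability at least $1/12-1/32$.

Fix $(\xi_i)_{i\in I_1}$ in this event. The condition $z\le T\le z+b$ now asks that $\sum_{I_2}T_i$ lie in a given subinterval of $[-20\sqrt v,20\sqrt v]$ of length $b$. By the Berry-Esseen theorem this has probability at least $(cb-KL)/\sqrt v$, where $c$ and $K$ do not depend on $K_0$. Taking $K_0$ large proves (\ref{eq:goal}).
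\end{IEEEproof}

For a bounded sequence $(y_a)_{a\in\Z}$ of vectors, define its local variation by
\[
w_a=\sup_{k\in\Z}2^{-|k|}|y_{a+k}-y_a| .
\]

\begin{theorem}({\bf Existence})\label{thm:seq}
There are an integer $N_0\le Ke^R\sqrt{1+v}$ and a sequence $(y_a)_{a\in\Z}$ in $\R^m$, vanishing outside $\{1,\ldots,N_0\}$, such that $\sup_a|y_a|\le Ke^{2R}$ and
\[
\E\min_{1\le a\le N_0}\big(|X-y_a|^2+5w_a^2\big)\le m+K .
\]
\end{theorem}
\begin{IEEEproof}
Write $\Xi(x)=\min_a(|x-y_a|^2+5w_a^2)-|u|^2$. Since $\E|U|^2=m$, it suffices to arrange $\E\,\Xi(X)^+\le K$. Define
\[
L=(1+|u_1|)^4+\frac1v\sum_i\sigma_i^2(1+|u_i|)^4,\quad
d=\frac1{\sqrt v}\sum_i\sigma_i^2(u_i^2-1),\quad
d'=\frac1{\sqrt v}\sum_i\frac{\sigma_i^2}{\lambda_i}(u_i^2-1).
\]
At $x=X$, Theorem~\ref{thm:known} and (\ref{eq:shell}) bound $\E L^3$, $\E d^4$ and $\E d'^4$ by $K$. Hence
\begin{equation}\label{eq:mom}
\E\big[L(L^2+d^2+d'^2)\big]\le K .
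\end{equation}

\noindent{\it Step 1: Joining blocks.} The sequence is a concatenation of padded blocks. Given a block $z_1,\ldots,z_q$, let $h\ge1$ be the least integer with $\max_j|z_j|\le2^h$. The padded block consists of $h$ zeros, $h$ copies of $z_1$, the block itself, $h$ copies of $z_q$, and $h$ zeros. At the position $a$ of $z_j$,
\begin{equation}\label{eq:pad}
w_a\le\max\Big\{2,\ \max_{j'}2^{-|j'-j|}|z_{j'}-z_j|\Big\}.
\end{equation}
Indeed, if $a+k$ lies in the same block or among its copies, then $y_{a+k}=z_{j'}$ with $|j'-j|\le|k|$. Otherwise $|k|\ge h$, so $|y_a|\le2^{|k|}$. In that case $y_{a+k}$ is either zero or lies beyond the zeros of another padded block, so $|y_{a+k}|\le2^{|k|}$ as well.

\noindent{\it Step 2: A coarse grid.} Let $q_i$ be the largest integer with $2q_i-1\le\sqrt{\lambda_i}$, so that $q_i\ge\sqrt{\lambda_i}/3$. Take the product of the grids
\[
\big\{\sqrt{\lambda_i}\,j/(q_i-|j|):\ j\in\Z,\ |j|<q_i\big\},
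\]
and use its lines parallel to the first axis as blocks. There are at most $e^R/\sqrt{\lambda_1}$ lines, each with at most $\sqrt{\lambda_1}$ points. The $i$th coordinate of a grid point has modulus at most $\lambda_i-1$, so all norms are at most $\ell^2\le\lambda_1v$. The total padded length is therefore at most $Ke^R\sqrt{1+v}$.

Let $z$ be the grid point obtained by rounding each $x_i$ toward zero. The map $s\mapsto s/(1-|s|)$ has derivative $(1+|u_i|)^2$ at the point where it equals $u_i$. Thus $|x_i-z_i|\le\min\{|x_i|,3(1+|u_i|)^2\}$. Treating $\lambda_i\le10$ and $\lambda_i>10$ separately, we get
\[
(x_i-z_i)^2-u_i^2\le10\sigma_i^2(1+|u_i|)^4 .
\]
If $|j|,|j+k|<q_1$, then $q_1-|j|\le(1+|k|)(q_1-|j+k|)$. So moving $k$ places from $z$ along its line changes it by at most $3|k|(1+|k|)^2(1+|u_1|)^2$. By (\ref{eq:pad}), whatever other blocks are added,
\begin{equation}\label{eq:crude}
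\Xi(x)\le K(1+v)L\qquad\text{for all }x .
\end{equation}
If $v\le16$, this proves the theorem. Assume from now on that $v>16$.

\noindent{\it Step 3: Ellipses.} For each integer $k$ with $|k|\le\sqrt v/2$, put $s_k=(1+k/\sqrt v)^{1/2}$ and draw
\[
n_k=\Big\lceil\frac{e^R\sqrt v}{\ell(1+k^2)}\Big\rceil
\]
independent copies of $s_k\mathcal E$. Convert each resulting ellipse $\eta_1\cos\varphi+\eta_2\sin\varphi$ into the block
\[
z_j=\frac{\eta_1\cos(2\pi j/q)+\eta_2\sin(2\pi j/q)}{\cos(\pi/q)},\qquad 1\le j\le q=\lceil4\pi(1+|\eta_1|+|\eta_2|)\rceil .
\]
These are the vertices of a circumscribed polygon. They have norm at most $q$, and cyclically consecutive vertices are at distance at most one. By (\ref{eq:pad}), $w_a\le2$ at each vertex.

A point $y$ of the ellipse is a convex combination $\sum\alpha_iz_i$ of some vertex $z_j$ and its two cyclic neighbors. Therefore
\[
\min_i|x-z_i|^2\le|x-y|^2+\sum\alpha_i|z_i-y|^2\le|x-y|^2+\sum\alpha_i|z_i-z_j|^2\le|x-y|^2+1 .
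\]
Consequently each drawn ellipse $\mathcal E'$ gives
\begin{equation}\label{eq:poly}
\Xi(x)\le\dist^2(x,\mathcal E')-|u|^2+21 .
\end{equation}
By (\ref{eq:elem}), the expected total padded length of these blocks is at most
\[
K\ell\sum_kn_k\le K(e^R+\ell)\sqrt v\le Ke^R\sqrt v .
\]

\noindent{\it Step 4: Averaging.} Fix $x$, and let $\E_0$ and $\Pp_0$ refer to the drawing of the ellipses. Suppose first that $|d|,|d'|\le\sqrt v/2$ and $K_0L\le\sqrt v$. Let $k$ be $d$ rounded toward zero. Then $x/s_k$ satisfies (\ref{eq:typ}), because $s_k^2\in[1/2,3/2]$ and
\[
\sum_i\frac{\sigma_i^2u_i^2}{s_k^2}-v=\frac{(d-k)\sqrt v}{s_k^2},\qquad
\sum_i\Big(\frac{\sigma_i^2u_i^2}{\lambda_i}+\sigma_i^4\Big)=v+d'\sqrt v\ge\frac v2 .
\]
Apply Lemma~\ref{lem:ellipse} to the $n_k$ ellipses of scale $s_k$, and use (\ref{eq:poly}). For $0\le z\le\sqrt v$,
\[
\Pp_0\{\Xi(x)>\tfrac32(z+K_0L)+21\}\le\exp\Big(-\frac{ce^{z/2}}{1+k^2}\Big)\le K(1+d^2)e^{-z/2}.
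\]
Integrating over this range, and using (\ref{eq:crude}) beyond it, gives
\[
\E_0\,\Xi(x)^+\le KL+K(1+d^2)+KvL(1+d^2)e^{-\sqrt v/2}\le KL(1+d^2).
\]
For every other $x$ we have $v\le K(L^2+d^2+d'^2)$, so (\ref{eq:crude}) gives $\Xi(x)\le KL(L^2+d^2+d'^2)$. Hence $\E_0\E\,\Xi(X)^+\le K$ by (\ref{eq:mom}).

By Markov's inequality, some drawing makes both the total length $N_0$ and $\E\,\Xi(X)^+$ at most three times their means. All its points have norm at most $\max\{\ell^2,N_0\}\le Ke^{2R}$.
\end{IEEEproof}

\section{Reproduction over One Channel Use}\label{sec:one}

Our channel inputs will be multiples of $4$. After rounding, the receiver sees an integer corrupted by $\zeta$, the integer nearest to $Z/4$, where $Z\sim N(0,1)$. We have $|Z|\ge2|\zeta|$, and so
\begin{equation}\label{eq:zeta}
\E\zeta=0,\qquad\E\zeta^2\le\tfrac14,\qquad\Pp\{|\zeta|\ge s\}\le e^{-2s^2}\quad(s>0).
\end{equation}

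\begin{lemma}\label{lem:unbiased}
For every bounded sequence $(y_a)$ there is a map $g$ on $\Z$, with $\sup|g|\le2\sup|y_a|$, such that
\[
\E|x-g(a+\zeta)|^2\le|x-y_a|^2+5w_a^2\qquad\text{for all }x\text{ and }a .
\]
\end{lemma}
\begin{IEEEproof}
The norm $\|\psi\|=\sum_k2^{|k|}|\psi_k|$ is submultiplicative under convolution. Let $\mu$ be the law of $\zeta$ and $\delta_0$ the unit mass at zero. We have $\Pp\{\zeta\ne0\}<0.046$ and $\Pp\{|\zeta|\ge k\}\le e^{-(4k-2)^2/2}$ for $k\ge2$. These give $\|\delta_0-\mu\|\le1/2$ and $\E4^{|\zeta|}\le5/4$.

Thus $\psi=\sum_{j\ge0}(\delta_0-\mu)^{*j}$ satisfies $\|\psi\|\le2$, $\psi*\mu=\delta_0$ and $\sum_k\psi_k=1$. Put $g(a)=\sum_k\psi_ky_{a+k}$. Then $\E g(a+\zeta)=y_a$ and $|g(a+\zeta)-y_a|\le2\cdot2^{|\zeta|}w_a$. The claim follows by separating the mean from the variance.
\end{IEEEproof}

Let $\mathcal G(r,R)$ be the set of symmetric matrices $\Gamma$ with
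\[
0\prec\Gamma\preceq I,\qquad\rank(I-\Gamma)\le r,\qquad\det\Gamma\ge e^{-2R}.
\]
These matrices describe the reduction of covariance produced by a Gaussian measurement of dimension $r$ carrying at most $R$ nats.

\begin{theorem}({\bf One Channel Use})\label{thm:one}
There is an absolute constant $K_1\ge2$ with the following property. Let $X$ be a centered log-concave vector with covariance $\Lambda$, let $r\ge1$, $R\ge0$, $\Gamma\in\mathcal G(r,R)$, and put $N=K_1e^R\sqrt{1+\min\{r,R\}}$. There are a number $\theta\ge0$, a partition of the space into convex cells indexed by integers in $[1,N]$, and a map $g$ on $\Z$, such that the index $J$ of $X$ and the centroids $\bar x_j=\E[X|J=j]$ satisfy:\\
{\bf(1)} every cell has probability at least $N^{-6}$;\\
{\bf(2)} all $|\bar x_j|$ and all $|g(a)|$ are at most $N^4\sqrt\theta$;\\
{\bf(3)} for $\zeta$ independent of $X$,
\begin{equation}\label{eq:one}
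\E|X-\bar x_J|^2+\E|\bar x_J-g(J+\zeta)|^2\le\tr(\Gamma\Lambda)-\theta .
\end{equation}
\end{theorem}
\begin{IEEEproof}
If $\Lambda=0$, take one cell, $g=0$ and $\theta=0$. Otherwise let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda$. We may assume that $r$ does not exceed the dimension. For an absolute constant $\kappa>0$ chosen below, define $\theta$ by
\[
\frac12\sum_{i\le r}\log^+(\lambda_i/\theta)=R+\kappa .
\]
Rescale so that $\theta=1$, and let $m$ be the number of $i\le r$ with $\lambda_i>1$.

Let $\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of $\Gamma$. Then $\tr(\Gamma\Lambda)\ge\sum_i\gamma_i\lambda_i$, and $\gamma_i=1$ for $i>r$. For $0<\gamma\le1$ we have $\lambda\gamma-\log\gamma\ge\min\{\lambda,1\}+\log^+\lambda$. Summing over $i\le r$ yields
\begin{equation}\label{eq:wf}
m+\sum_{i>m}\lambda_i\le\tr(\Gamma\Lambda)-2\kappa .
\end{equation}

Apply Theorem~\ref{thm:seq} to the first $m$ principal components of $X$, whose rate is $R+\kappa$. If $K_1$ is large in terms of $\kappa$, then $N_0\le N$, $\lambda_1\le N^2$ and $\sup|y_a|\le N^2$, and hence also $\sup w_a\le N^2$. Assign $x$ to the smallest index minimizing the cost $|x-y_a|^2+5w_a^2$. Differences of these costs are affine in $x$, so the cells are convex. The expected cost is at most $m+\sum_{i>m}\lambda_i+K$.

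Now delete every index whose cell has probability $p_j<N^{-6}$. At least one index $*$ remains. For a cell of positive probability, apply the Cauchy-Schwarz inequality and Theorem~\ref{thm:known} to the component of $X$ along its centroid. This gives $p_j|\bar x_j|^2\le K\sqrt{p_j}\,\lambda_1$. Assigning a deleted cell to $*$ thus raises the expected cost by at most
\[
p_j\big(|\bar x_j-y_*|^2+5w_*^2\big)\le K\sqrt{p_j}\,N^2+7p_jN^4\le K/N .
\]
The total increase is at most $K$. As the final partition, take the one that minimizes the cost over the remaining indices, with the same rule for ties. This does not raise the cost further. Its cells are convex and contain the corresponding old cells, which proves {\bf(1)}.

Take $g$ from Lemma~\ref{lem:unbiased}. Then $|g|\le2N^2$, and the final centroids satisfy $|\bar x_j|^2\le\lambda_1N^6\le N^8$, which proves {\bf(2)}. The left side of (\ref{eq:one}) equals $\E|X-g(J+\zeta)|^2$. By Lemma~\ref{lem:unbiased} and (\ref{eq:wf}), it is at most $\tr(\Gamma\Lambda)-2\kappa+K$. This last $K$ depends on neither $\kappa$ nor $K_1$, so we may take $\kappa=(K+1)/2$.
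\end{IEEEproof}

The margin $\theta$ in (\ref{eq:one}) will pay for errors in earlier indices.

\section{Realization of Nonanticipative RDF}\label{sec:real}

We first show that a scalar channel can replace any Gaussian sensor.

\begin{theorem}({\bf Replacement of a Sensor})\label{thm:sensor}
Let $V^n$ be a Gaussian sensor of dimension $r$ with rates $R_0,\ldots,R_n$, and put $R_{-1}=0$. For any weighting matrices $G_0,\ldots,G_n$ there is an encoder such that
\begin{align}
\E A_t^2&\le K\big(e^{2R_t}(1+\min\{r,R_t\})+R_{t-1}\big),\qquad0\le t\le n,\label{eq:power}\\
\sum_{t=0}^n\E\big|G_t(Y_t-\E[Y_t|B^t])\big|^2&\le\sum_{t=0}^n\E\big|G_t(Y_t-\E[Y_t|V^t])\big|^2 .\label{eq:mse}
\end{align}
\end{theorem}
\begin{IEEEproof}
{\it Step 1: Weights for the future.} Let $S_t=\E[Y^n|Y^t]\in\R^{p(n+1)}$ and $S_{-1}=0$. Since $Y_t$ is a subvector of $S_t$, we can write $G_tY_t=\bar G_tS_t$. The increment $S_t-S_{t-1}$ is independent of $(Y^{t-1},V^{t-1})$; call its covariance $\Omega_t$. Put
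\[
\bar\Sigma_t=\Cov(S_t|V^t),\qquad\bar\Pi_t=\Cov(S_t|V^{t-1})=\bar\Sigma_{t-1}+\Omega_t,\qquad\bar\Sigma_{-1}=0 .
\]
Gaussian conditioning gives $\bar\Sigma_t=\bar\Pi_t^{1/2}\Delta_t\bar\Pi_t^{1/2}$ with $\Delta_t\in\mathcal G(r,R_t)$. Here $\Delta_t$ is the identity on the kernel of $\bar\Pi_t$, and $-\frac12\log\det\Delta_t=I(S_t;V_t|V^{t-1})$.

Starting from $M^-_{n+1}=0$, define backward in time
\[
M_t=\bar G_t^\top\bar G_t+M^-_{t+1},\qquad M_t^-=M_t^{1/2}\Gamma_tM_t^{1/2},
\]
where $\Gamma_t\in\mathcal G(r,R_t)$ is chosen so that $\tr(M_t^-\bar\Pi_t)=\tr(M_t\bar\Sigma_t)$. An orthogonal conjugate of $\Delta_t$ has this property, because $M_t^{1/2}\bar\Pi_tM_t^{1/2}$ and $\bar\Pi_t^{1/2}M_t\bar\Pi_t^{1/2}$ are orthogonally similar. Summing these equalities over $t$ and cancelling gives
\begin{equation}\label{eq:ref}
\sum_t\tr(M_t^-\Omega_t)=\sum_t\tr(\bar G_t\bar\Sigma_t\bar G_t^\top),
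\end{equation}
which is the right side of (\ref{eq:mse}).

Since $\Gamma_t\succeq e^{-2R_t}I$, we have $M_t\preceq e^{2R_t}M_{t-1}$. Therefore
\begin{equation}\label{eq:growth}
|\bar G_tx|\le e^{R_{k+1}+\dots+R_t}|M_k^{1/2}x|,\qquad k\le t .
\end{equation}
In particular, $\bar G_t=H_tM_t^{1/2}$ for a matrix $H_t$ of operator norm at most one.

\noindent{\it Step 2: Pre-encoder.} We define integers $a_t$ recursively as functions of $Y^t$ alone. Call a string of values admissible if it has positive probability. Suppose that each admissible $a^{t-1}$ corresponds to a convex set of values of $Y^n$. Given such a string, put $\hat S_t=\E[S_t|a^{t-1}]$. The vector
\[
X_t=M_t^{1/2}(S_t-\hat S_t)
\]
is conditionally centered and log-concave. Apply Theorem~\ref{thm:one} to its conditional law, with $\Gamma_t$ and
\[
N_t=K_1e^{R_t}\sqrt{1+\min\{r,R_t\}}.
\]
Let $a_t$ be the index of the cell containing $X_t$. The cells are convex, so the induction continues.

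The resulting $\theta_t$ and $g_t$ depend on $a^{t-1}$. The centroid of the chosen cell is $M_t^{1/2}\nu_t$, where $\nu_t=\E[S_t|a^t]-\hat S_t$. Note that $\hat S_t=\sum_{k<t}\nu_k$.

Let $\zeta_t$ be the integer nearest to $Z_t/4$, and put
\[
\Sigma_t=\E\Cov(S_t|a^t),\qquad\Sigma_{-1}=0,\qquad\rho_t=\E|M_t^{1/2}\nu_t-g_t(a_t+\zeta_t)|^2 .
\]
We have $\E\Cov(S_t|a^{t-1})=\Sigma_{t-1}+\Omega_t$. Averaging (\ref{eq:one}) over $a^{t-1}$ gives
\begin{equation}\label{eq:step}
\tr(M_t\Sigma_t)+\rho_t\le\tr\big(M_t^-(\Sigma_{t-1}+\Omega_t)\big)-\E\theta_t .
\end{equation}
Summing over $t$ and cancelling as before,
\begin{equation}\label{eq:sum}
\sum_t\big(\tr(\bar G_t\Sigma_t\bar G_t^\top)+\rho_t\big)\le\sum_t\tr(M_t^-\Omega_t)-\sum_t\E\theta_t .
\end{equation}

\noindent{\it Step 3: Encoder.} Let $\beta_t=\lceil K_2(N_t+\sqrt{R_{t-1}})\rceil$, where the absolute constant $K_2\ge4$ is chosen below. Represent the string $a^t$ by the integer
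\[
\Theta_t=\beta_t\Theta_{t-1}+a_t,\qquad\Theta_{-1}=0 .
\]
Both terminals maintain an integer $\hat\Theta_t$, starting from $\hat\Theta_{-1}=0$, and operate as follows:
\[
A_t=4(\Theta_t-\beta_t\hat\Theta_{t-1}),\qquad\hat\Theta_t=\beta_t\hat\Theta_{t-1}+(\text{integer nearest to }B_t/4).
\]
Then $\hat\Theta_t=\Theta_t+\zeta_t$ and $A_t=4(a_t-\beta_t\zeta_{t-1})$, with $\zeta_{-1}=0$. By (\ref{eq:zeta}), $\E A_t^2\le16N_t^2+4\beta_t^2$, which proves (\ref{eq:power}).

\noindent{\it Step 4: Decoder.} The conditional mean is optimal, so it suffices to exhibit one estimator of $G_tY_t$ from $B^t$. At time $t$, select an admissible string $\hat a^t$ whose integer is nearest to $\hat\Theta_t$. Estimate $G_tY_t$ by
\[
\Psi_t=\bar G_t\hat S_t+H_t\,g_t(\hat\Theta_t-\beta_t\Theta_{t-1}),
\]
where $\hat S_t$, $g_t$ and $\Theta_{t-1}$ are all evaluated at $\hat a^{t-1}$. Compare this with
\[
\Psi_t^*=\E[G_tY_t|a^t]=\sum_{k\le t}\bar G_t\nu_k .
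\]
The estimator $\Psi_t$ is a function of $(a^t,\zeta_t)$, and $\zeta_t$ is independent of $Y^n$. Hence
\begin{equation}\label{eq:orth}
\E|G_tY_t-\Psi_t|^2=\tr(\bar G_t\Sigma_t\bar G_t^\top)+\E|\Psi_t-\Psi_t^*|^2 .
\end{equation}

For $s<t$ put $\beta_{s,t}=\beta_{s+1}\cdots\beta_t$. Since $a_k\le\beta_k/4$, the integers of two strings that first differ at time $s$ are separated by at least
\[
\beta_{s,t}-\frac14\sum_{k=s}^{t-1}\beta_{k,t}\ge\frac12\beta_{s,t}.
\]
The integers of $a^t$ and $\hat a^t$ differ by at most $2|\zeta_t|$. Let $\tau_t$ be the least $s<t$ with $|\zeta_t|\ge\beta_{s,t}/4$, and let $\tau_t=t$ if there is none. Then $a^t$ and $\hat a^t$ agree before time $\tau_t$, and $\tau_t$ is independent of the source. On $\{\tau_t=t\}$ the decoder uses the correct past, so
\begin{equation}\label{eq:good}
\E\big[|\Psi_t-\Psi_t^*|^2;\ \tau_t=t\big]\le\rho_t .
\end{equation}

\noindent{\it Step 5: Errors in the past.} Fix $s<t$, and put $j=t-s+1$ and $\mathcal N=N_s\cdots N_t$. On $\{\tau_t=s\}$, the terms with $k<s$ cancel in $\Psi_t-\Psi_t^*$. By Theorem~\ref{thm:one}{\bf(2)} and (\ref{eq:growth}),
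\[
|\Psi_t-\Psi_t^*|\le\mathcal N^4\sum_{k=s}^t\Big(\sqrt{\theta_k(a^{k-1})}+\sqrt{\theta_k(\hat a^{k-1})}\Big).
\]
By Theorem~\ref{thm:one}{\bf(1)}, every admissible continuation of $a^{s-1}$ up to time $k-1$ has conditional probability at least $\mathcal N^{-6}$. Both values of $\theta_k$ above are therefore at most $\mathcal N^6\,\E[\theta_k|a^{s-1}]$. Using the Cauchy-Schwarz inequality and (\ref{eq:zeta}), we obtain
\begin{equation}\label{eq:bad}
\E\big[|\Psi_t-\Psi_t^*|^2;\ \tau_t=s\big]\le4j\,\mathcal N^{14}e^{-\beta_{s,t}^2/8}\sum_{k=s}^t\E\theta_k .
\end{equation}
Since $\beta_k\ge2$ and $N_k^2\ge2+R_k$,
\[
\beta_{s,t}^2\ge\sum_{k=s+1}^t\beta_k^2\ge K_2^2\sum_{k=s+1}^t(2+R_k+R_{k-1})\ge K_2^2\sum_{k=s}^t(1+R_k).
\]
Also $\log\mathcal N\le K\sum_{k=s}^t(1+R_k)$, with $K$ independent of $K_2$. Choose $K_2$ so large that $e^{-\beta_{s,t}^2/8}\le\mathcal N^{-20}$. As $\mathcal N\ge2^j$, the coefficient in (\ref{eq:bad}) is then at most $4j\,64^{-j}$.

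A given $k$ belongs to at most $j$ intervals of $j$ consecutive times, and $\sum_j4j^264^{-j}<1$. So the sum of (\ref{eq:bad}) over all $s<t\le n$ is at most $\sum_k\E\theta_k$. Combining this with (\ref{eq:orth}), (\ref{eq:good}), (\ref{eq:sum}) and (\ref{eq:ref}) proves (\ref{eq:mse}).
\end{IEEEproof}

\begin{theorem}({\bf Realization})\label{thm:main}
There is an absolute constant $K$ such that, for every Gaussian source $Y^n$ and every $D>0$,
\[
R^{na}_{0,n}(D)\le C_{0,n}(D)\le R^{na}_{0,n}(D)+\tfrac12\log\big(1+R^{na}_{0,n}(D)\big)+K .
\]
\end{theorem}
\begin{IEEEproof}
The lower bound is (\ref{eq:dp}). Write $R=R^{na}_{0,n}(D)$, which is finite since $D>0$. Lemma~\ref{lem:gauss} gives a Gaussian sensor whose filter attains distortion $D$ and whose rates have average at most $R+1$. Theorem~\ref{thm:sensor} with $G_t=I$ gives a code satisfying (\ref{eq:fid}) and
\[
\tfrac12\log(1+\E A_t^2)\le R_t+\tfrac12\log(1+R_t+R_{t-1})+K .
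\]
By concavity, the average of the right side is at most $R+1+\frac12\log(3+2R)+K$.
\end{IEEEproof}

\begin{remark}
The constant $K$ has not been evaluated, so the theorem is mainly of interest when $R$ is large. The codes are deterministic, but their existence is shown by a random construction, and they store the whole past. They rely on noiseless feedback and satisfy no peak power constraint.
\end{remark}

\section{Necessity of the Loss and of Nonlinear Encoding}\label{sec:conv}

The decoder of an analog channel has a continuum of outputs, so a bound for quantizers does not apply to it directly. The next proof supplies the reduction.

\begin{lemma}\label{lem:conv}
Let $X\sim N(0,\Lambda)$ in $\R^p$ with $\Lambda\succeq2I$. Let $A$ be a real random variable, and let $Z\sim N(0,1)$ be independent of $(X,A)$. Then, for every measurable $g$,
\[
\tfrac12\E|X-g(A+Z)|^2+\tfrac12\log(1+\E A^2)\ge\tfrac p2+\tfrac12\log\det\Lambda+\tfrac12\log p-K .
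\]
\end{lemma}
\begin{IEEEproof}
Assume that the left side is finite and that $\Lambda=\mathrm{diag}(\lambda_i)$. Put $R=\frac12\log\det\Lambda$. The Shannon lower bound shows that the left side is at least $p/2+R$, so we may assume $p\ge4$.

\noindent{\it Reduction to a quantizer.} Consider the points $a$ with $\E|g(a+Z)|^2<\infty$; almost surely $A$ is such a point. For these, put
\[
f(a)=\E g(a+Z),\qquad Q(a)=\E|g(a+Z)-f(a)|^2 .
\]
In each interval $[k/2,(k+1)/2)$ containing such points, choose $a_k$ at which $Q$ is within $1$ of its infimum over the interval. Let $g_{k,j}\in\R^p$, $j\ge0$, be the coefficients of $g(a_k+\cdot)$ in the orthonormal Hermite polynomials. Parseval's identity and the Hermite expansion of the likelihood ratio $e^{sz-s^2/2}$, with $s=a-a_k$, give
\[
Q(a_k)=\sum_{j\ge1}|g_{k,j}|^2,\qquad f(a)=\sum_{j\ge0}\frac{(a-a_k)^j}{\sqrt{j!}}\,g_{k,j}.
\]
For $a$ in the $k$th interval we have $|a-a_k|\le1/2$, and hence
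\begin{align*}
\E|x-g(a+Z)|^2&=|x-f(a)|^2+Q(a)\\
&\ge|x-g_{k,0}|^2-2\sum_{j\ge1}2^{-j}|\langle x-g_{k,0},g_{k,j}\rangle|+\sum_{j\ge1}|g_{k,j}|^2-1\\
&\ge\sum_{j\ge1}2^{-j}\min_\pm|x-(g_{k,0}\pm g_{k,j})|^2-1 .
\end{align*}
Take $k=\lfloor2A\rfloor$, draw $j\ge1$ independently with probability $2^{-j}$, and choose the better sign for $X$. This defines a discrete index $J=(k,j,\pm)$ and a reproduction $y_J=g_{k,0}\pm g_{k,j}$ with
\begin{equation}\label{eq:red}
\E|X-y_J|^2\le\E|X-g(A+Z)|^2+1,\qquad H(J)\le\tfrac12\log(1+\E A^2)+K .
\end{equation}
The second bound uses the maximum entropy inequality for the integer variable $k$.

\noindent{\it Bound for quantizers.} For fixed $y$ put $T_y=|X-y|^2-\sum_iX_i^2/\lambda_i$. The density of $N(0,\Lambda)$ with respect to $N(y,I)$ is $e^{T_y/2-R}$. Under $N(y,I)$, the variable $T_y$ is a constant plus a sum of independent squares of unit-variance Gaussian variables, with coefficients $1-1/\lambda_i\ge1/2$. Its characteristic function at $s$ therefore has modulus at most $(1+s^2)^{-p/4}\le(1+ps^2/4)^{-1}$. By Fourier inversion, its density is at most $p^{-1/2}$.

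Under the original law it follows that $\Pp\{T_y\le2z\}\le2p^{-1/2}e^{z-R}$ for all $y$ and $z$. Let $\pi$ be the law of $J$. The union bound gives
\[
\Pp\{\tfrac12T_{y_J}-\log\pi(J)\le z\}\le\sum_i2p^{-1/2}\pi(i)e^{z-R}=2p^{-1/2}e^{z-R}.
\]
Integrating this tail bound,
\[
\tfrac12\big(\E|X-y_J|^2-p\big)+H(J)\ge R+\tfrac12\log p-\log2-1 .
\]
Together with (\ref{eq:red}), this proves the lemma.
\end{IEEEproof}

\begin{theorem}({\bf Converse})\label{thm:converse}
{\bf(1)} Let $\delta=D/p$, and suppose that $\Lambda_t=\Cov(Y_t|Y^{t-1})\succeq2\delta I$ for all $t$. Then
\[
C_{0,n}(D)\ge\frac1{n+1}\sum_{t=0}^n\frac12\log\det(\Lambda_t/\delta)+\frac12\log p-K .
\]
{\bf(2)} For every $p\ge1$ and $R>0$ there are an IID Gaussian source of dimension at most $p$ and a level $D$ such that, for all $n$, $R^{na}_{0,n}(D)=R$ and
\[
C_{0,n}(D)\ge R+\tfrac12\log(1+\min\{p,R\})-K .
\]
\end{theorem}
\begin{IEEEproof}
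{\bf(1)} Given $(Y^{t-1},B^{t-1})$, the vector $\delta^{-1/2}(Y_t-\E[Y_t|Y^{t-1}])$ has law $N(0,\Lambda_t/\delta)$. Apply Lemma~\ref{lem:conv} conditionally, take expectations, and use the concavity of the logarithm:
\[
\frac{\E|Y_t-\tilde Y_t|^2}{2\delta}+\frac12\log(1+\E A_t^2)\ge\frac p2+\frac12\log\det(\Lambda_t/\delta)+\frac12\log p-K .
\]
Average over $t$ and use (\ref{eq:fid}).

{\bf(2)} If $R<1$, use a scalar source and (\ref{eq:dp}). Otherwise let $m=\min\{p,\lfloor R\rfloor\}$, take $Y_t$ IID with law $N(0,e^{2R/m}I_m)$, and put $D=m$. For an IID source the nonanticipative RDF equals the classical RDF, which here is $R$. Since $e^{2R/m}\ge2$, part {\bf(1)} applies in dimension $m$.
\end{IEEEproof}

Taking $p\ge R$ shows that Theorem~\ref{thm:main} is sharp up to the constant.

Call an encoder linear if each $A_t$ is a linear function of $(Y^t,B^{t-1})$, as in \cite{CS}.

\begin{theorem}({\bf Linear Encoders})\label{thm:linear}
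{\bf(1)} In Theorem~\ref{thm:sensor}, if all $R_t<1/2$, then a linear encoder attains (\ref{eq:mse}) with
\[
\tfrac12\log(1+\E A_t^2)\le-\tfrac12\log(1-2R_t).
\]
{\bf(2)} For every $R>1/2$ there are an IID Gaussian source and a level $D$ with $R^{na}_{0,n}(D)=R$ such that no linear encoder attains $D$, whatever the powers and the decoder.
\end{theorem}
\begin{IEEEproof}
{\bf(1)} Use the matrices $M_t,M_t^-,\Gamma_t$ from the proof of Theorem~\ref{thm:sensor}. Let $\Lambda$ be the covariance of $M_t^{1/2}(S_t-\E[S_t|B^{t-1}])$, and let $\lambda_1$ be its largest eigenvalue. Send the first principal component with power $P_t=2R_t/(1-2R_t)$, or send zero if $\Lambda=0$. With $\Sigma_t=\Cov(S_t|B^t)$,
\[
\tr(M_t\Sigma_t)=\tr\Lambda-2R_t\lambda_1\le\tr(\Gamma_t\Lambda),
\]
because $\tr(I-\Gamma_t)\le-\log\det\Gamma_t\le2R_t$. This is (\ref{eq:step}) with $\rho_t=\theta_t=0$. Summing and using (\ref{eq:ref}) gives (\ref{eq:mse}).

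{\bf(2)} Take $Y_t$ IID with law $N(0,I_p)$, and put $D=pe^{-2R/p}$. Since $p-D\to2R>1$ as $p\to\infty$, we have $D<p-1$ for large $p$. The vector $Y_t$ is independent of $B^{t-1}$, and one jointly Gaussian scalar observation changes its covariance by a matrix of rank at most one. Its error is therefore at least $p-1$.
\end{IEEEproof}

In particular, the loss in {\bf(1)} is $R_t^2+O(R_t^3)$ as $R_t\to0$. The linear architecture of \cite{CS}, with a suitable choice of direction, is thus nearly matched at low rates.

\section{Example}\label{sec:ex}

Consider the Gauss-Markov source
\[
Y_{t+1}=FY_t+W_t,\qquad Y_t\in\R^p,
\]
where $Y_0,W_0,W_1,\ldots$ are independent with law $N(0,W)$, $W\succ0$, and $F$ is arbitrary. Its infinite-horizon nonanticipative RDF is \cite{TKPM,STT}
\begin{equation}\label{eq:sdp}
R^{na}(D)=\min\Big\{\frac12\log\frac{\det(F\Sigma F^\top+W)}{\det\Sigma}:\ 0\prec\Sigma\preceq F\Sigma F^\top+W,\ \tr\Sigma\le D\Big\}.
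\end{equation}
Let $\Sigma$ be a minimizer, and put $\Pi=F\Sigma F^\top+W$ and $r=\rank(\Pi-\Sigma)\le p$.

\begin{theorem}({\bf Gauss-Markov Sources})\label{thm:GM}
Let $D>0$ and $R=R^{na}(D)$.\\
{\bf(1)} There is a power $P$ with
\[
\tfrac12\log(1+P)\le R+\tfrac12\log(1+\min\{r,R\})+K
\]
such that, for every horizon $n$, some code attains distortion $D$ with $\E A_t^2\le P$ for all $t$.\\
{\bf(2)} If $\delta=D/p$ satisfies $2\delta I\preceq W$ and $\delta\tr(F^\top W^{-1}F)\le1$, then for every $n$,
\[
\big|C_{0,n}(D)-R-\tfrac12\log p\big|\le K .
\]
\end{theorem}
\begin{IEEEproof}
{\bf(1)} Write $\Sigma^{-1}-\Pi^{-1}=L^\top L$, where $L$ has $\max\{r,1\}$ rows. Let $V_t=LY_t+\xi_t$, with independent standard Gaussian $\xi_t$. Denote by $\Pi_t$ and $\Sigma_t$ the prediction and filtering covariances of the Kalman filter for this sensor.

We have $\Pi_0=W\preceq\Pi$. If $\Pi_t\preceq\Pi$, then $\Sigma_t=(\Pi_t^{-1}+L^\top L)^{-1}\preceq\Sigma$, and so $\Pi_{t+1}\preceq\Pi$. Thus the filtering error is at most $D$ at every time, and
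\[
I(Y^t;V_t|V^{t-1})=\tfrac12\log\det(I+L\Pi_tL^\top)\le\tfrac12\log\det(I+L\Pi L^\top)=R .
\]
Apply Theorem~\ref{thm:sensor} with $G_t=I$ and $R_t=R$, and note that $R\le e^{2R}$.

{\bf(2)} The upper bound on $C_{0,n}(D)$ follows from {\bf(1)}. For the lower bound, the matrix $\delta I$ is feasible in (\ref{eq:sdp}), so
\[
R\le\tfrac12\log\det(W/\delta)+\tfrac\delta2\tr(F^\top W^{-1}F)\le\tfrac12\log\det(W/\delta)+\tfrac12 .
\]
Now apply Theorem~\ref{thm:converse}{\bf(1)} with $\Lambda_t=W$.
\end{IEEEproof}

At small distortion, then, a single scalar channel can track all $p$ coordinates of such a source, and the capacity it needs beyond the nonanticipative RDF is $\frac12\log p$ nats per vector, up to an absolute constant.

\end{document}
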